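\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{A Short Derivation of the Two Extreme Operating Points of Base Station Assisted Cooperative Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the cut-set trade-off between storage and repair bandwidth cost when failed nodes are regenerated cooperatively with the help of base stations. Arslan, Pourmandi and Haytaoglu gave closed forms for its minimum storage and minimum bandwidth cost points. We derive both by one short argument: after a substitution, the two problems share a one-parameter family of inequalities, and the cost bound is a member of that family. For a fixed pattern of base station downloads the closed forms need a hypothesis, which the original statement omits, and we determine exactly when they hold. If a data collector contacts $k\ge2$ nodes and a newcomer has $d\ge k$ helpers, the hypothesis is automatic whenever assisted repair costs no more than unassisted repair, and hence at both ends of the optimized trade-off curve.
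\end{abstract}

\section{Introduction}

A cellular storage system keeps a file of size $F$ in coded form on $n$ nodes, any $k$ of which suffice to recover it. In cooperative repair, $t$ lost nodes are replaced together. Each newcomer downloads from $d$ surviving nodes and then exchanges data with the other newcomers. Arslan, Pourmandi and Haytaoglu \cite{APH} also let the newcomers download from base stations (BSs), at a higher price per symbol. Their main result \cite[Thm.~III.1]{APH} gives closed forms for the minimum storage (BS-MSCR) and minimum bandwidth cost (BS-MBCCR) operating points.

The proof in \cite{APH} evaluates the constraints at two candidate vertices. For their optimality it appeals to the reasoning of Shum and Hu \cite{SH13}, who solve the linear program of the unassisted problem along the whole trade-off curve. More direct arguments are known when all symbols have the same price. Kermarrec, Le Scouarnec and Straub \cite{KLS} assume that $t$ divides $k$, and give an optimality proof and a feasibility proof for each of the two points. Shum and Hu \cite{SH11} bound the minimum bandwidth by a weighted sum of two cuts when $k\le t$, and by a comparison of slopes when $k>t$. Ye and Barg \cite{YB} obtain the bound at minimum storage as a weighted sum of two inequalities.

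In this paper, we treat both points at once, with prices, and with no assumption on how $t$ compares to $k$. The two extreme cuts that we use come from \cite{KLS,SH11}, and combining them is weak duality, as in \cite{SH11,YB}. The simplification is a choice of coordinates in which these cuts and the rescaled cost differ in a single coefficient. The lower bound then amounts to the fact that one number lies between two others. This also shows that the statement in \cite{APH} cannot hold for every fixed download pattern and all prices. We prove it in every case in which it is true.

Section II gives a counterexample to the unrestricted statement and recalls the model. Section III contains the proof, followed by an analysis of its hypothesis. Section IV verifies the result directly on information flow graphs, so that no cut-set bound has to be quoted. Section V concludes the paper.

\section{Motivation and System Model}

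\subsection{Motivating Example}\label{sec:ex}

In the notation introduced below, let $k=d=2$, $t=3$ and $F=18$, and take one BS with $r_1=1$ and $w_1=8$. The closed forms of \cite{APH} give the cost $27$ at the BS-MSCR point and $198/7$ at the BS-MBCCR point. However, $(\alpha,\beta,\beta')=(9,2,3)$ is feasible, because the left sides of the constraints \eqref{cut} take the values $18$, $19$, $18$ and $22$. This triple has minimum storage and costs only $26$. So both closed forms can fail when an expensive BS is imposed on the newcomers.

\subsection{System Model and Information Flow Diagram}

Let $F>0$, $t\ge1$ and $2\le k\le d\le n-t$. The degenerate case $k=1$ is settled at the end of Section III. Every node stores $\alpha$ symbols. A newcomer downloads $\beta$ symbols from each of $d$ helpers, $r_l\beta$ symbols from the $l$-th of $M$ base stations, and then $\beta'$ symbols from each of the other $t-1$ newcomers. Here $0\le r_l\le b_l$, and we absorb the binary selectors $s_l$ of \cite{APH} into $r_l$. A symbol from the $l$-th BS costs $w_l\ge1$, and any other symbol costs $1$. With
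\[
d'=d+\sum_{l=1}^M r_l,\qquad D=d+\sum_{l=1}^M w_lr_l\ \ge\ d',
\]
the bandwidth cost per newcomer is
\begin{equation}\label{cost}
\gamma=D\beta+(t-1)\beta'.
\end{equation}

A sequence of repairs is described by an information flow graph. At stage $0$, the source $\mathbf S$ has a storage edge of capacity $\alpha$ to a vertex $Out$ for each initial node. Each later stage has $t$ newcomers. A newcomer is a path $In\to Coop\to Out$, whose first edge has infinite capacity and whose second edge is a storage edge of capacity $\alpha$. Its $In$ vertex receives edges of capacity $\beta$ from the $Out$ vertices of its $d$ helpers, and sends edges of capacity $\beta'$ to the other $t-1$ $Coop$ vertices of its stage. As in the file size bound of \cite{APH}, a BS is limited only by its links to the newcomers. We therefore represent the BSs by an edge $\mathbf S\to In$ of capacity $(d'-d)\beta$. A data collector $\mathbf{DC}$ receives edges of infinite capacity from the $Out$ vertices of $k$ live nodes.

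\subsection{Optimization Problem}

Put $h_g=\bar g(t-\bar g)$, where $\bar g=g\bmod t$, and note that
\begin{equation}\label{hg}
g(t-g)\le h_g\le g(t-1),
\end{equation}
with equality on the left for $g\le t$. Following \cite{APH}, we call $(\alpha,\beta,\beta')$ \emph{feasible} if $0\le\beta,\beta'\le F/d$ and
\begin{equation}\label{cut}
(k-g)\alpha+g(2d'+t-2k+g)\frac{\beta}{2}+h\Big(\beta'-\frac{\beta}{2}\Big)\ge F
\qquad\text{for } g=0,\dots,k,\quad h\in\{h_g,\ g(t-1)\}.
\end{equation}
This is \cite[Eq.~(4)]{APH}, whose parameter $\psi_{g,t}$ equals $gt-h_g$. There the sign of $\beta-2\beta'$ selects the stronger of the two inequalities for each $g$, which is the same as imposing both.

For fixed $\mathbf r=(r_l)$, the BS-MSCR point is the pair $(\gamma,\alpha)$ obtained by minimizing first $\alpha$ and then $\gamma$ over feasible triples. The BS-MBCCR point is obtained by minimizing in the opposite order. The two ends of the \emph{optimized trade-off curve} are defined in the same way, with $\mathbf r$ also free.

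\section{BS-MSCR and BS-MBCCR Operating Points}

We describe the two points by
\[
(\kappa,q)=
\begin{cases}
(1,\ \min\{k,t\})&\text{for BS-MSCR},\\
(2,\ k\bmod t)&\text{for BS-MBCCR},
\end{cases}
\]
and in both cases we put
\[
A=\kappa D+t-1,\qquad B=\kappa d'+t-k,\qquad H=q(t-q).
\]
Then $1\le B<A$. The closed forms of \cite[Thm.~III.1]{APH} are
\begin{equation}\label{points}
\gamma^*=\frac{F(\kappa D+t-1)}{k(\kappa d'+t-k)}=\frac{FA}{kB},\qquad
\alpha^*=
\begin{cases}
F/k&\text{if }\kappa=1,\\[1mm]
\dfrac{F(2d'+t-1)}{k(2d'+t-k)}=\dfrac{F(B+k-1)}{kB}&\text{if }\kappa=2.
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Fix $\mathbf r$ and one of the two operating points. If
\begin{equation}\label{hyp}
H=0\qquad\text{or}\qquad H\gamma^*<(t-1)F,
\end{equation}
then this operating point is $(\gamma^*,\alpha^*)$.
\end{theorem}

\begin{proof}
Substitute $\beta=\kappa x$ and $\beta'=x+z$. The cost becomes $\gamma=Ax+(t-1)z$, and \eqref{cut} becomes
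\begin{align}
(k-g)\alpha+gBx+\tfrac12\big(h-g(t-g)\big)x+hz&\ge F\qquad(\kappa=1),\label{c1}\\
(k-g)\alpha+g(B-k+g)x+hz&\ge F\qquad(\kappa=2).\label{c2}
\end{align}

\emph{Feasibility.} Take $\alpha=\alpha^*$, $x=x^*:=F/(kB)$ and $z=0$, which costs $\gamma^*$. The left sides of \eqref{c1} and \eqref{c2} exceed $F$ by $\frac12(h-g(t-g))x^*\ge0$ and $(k-g)(k-g-1)x^*\ge0$, respectively. Also $\kappa x^*\le F/d$, strictly if $t\ge2$, because $kB=\kappa d'+t-1+(k-1)(B-1)$. The constraint $g=0$ says $\alpha\ge F/k$, so for $\kappa=1$ we fix $\alpha=F/k$ from now on.

\emph{Cost.} Every feasible triple satisfies
\begin{equation}\label{key}
kBx+\lambda z\ge F\qquad\text{for all }\lambda\in[H,\ k(t-1)].
\end{equation}
By linearity it is enough to check the two endpoints. For $\kappa=2$ they are \eqref{c2} with $g=k$. For $\kappa=1$ they are \eqref{c1} with $g\in\{q,1\}$ and $h=h_g=g(t-g)$, multiplied by $k/g$; here $k(t-q)=H$ because $q\in\{k,t\}$. Now take
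\[
\lambda^*=k(t-1)\frac BA=\frac{(t-1)F}{\gamma^*}.
\]
It lies in the interval by \eqref{hyp} and $B<A$. For $\lambda=\lambda^*$, inequality \eqref{key} reads $kB\gamma/A\ge F$, that is, $\gamma\ge\gamma^*$.

\emph{Storage.} Let $\kappa=2$ and $\gamma=\gamma^*$. If $t\ge2$, then \eqref{key} is tight at the interior point $\lambda^*$ of the interval, which forces $z=0$. If $t=1$, then $z$ occurs in neither the cost nor \eqref{c2}. In both cases $x=x^*$, and \eqref{c2} with $g=k-1$ reads $\alpha\ge\alpha^*$.
\end{proof}

Condition \eqref{hyp} holds for all prices at the BS-MSCR point if $t\le k$, and at the BS-MBCCR point if $t$ divides $k$. The next proposition shows that it also holds whenever the BSs are worth using. Let
\[
\gamma_0=\frac{F(\kappa d+t-1)}{k(\kappa d+t-k)}
\]
be the value of $\gamma^*$ for $\mathbf r=\mathbf 0$.

\begin{proposition}\label{useful}
If $\mathbf r$ admits a feasible triple of cost at most $\gamma_0$, with $\alpha=F/k$ when $\kappa=1$, then \eqref{hyp} holds. Consequently, for all prices $w_l\ge1$, each end of the optimized trade-off curve is given by \eqref{points}, evaluated at any $\mathbf r$ that attains it.
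\end{proposition}

\begin{proof}
Suppose that \eqref{hyp} fails. Then $1\le q<t$, $q\le k$ and $HA\ge(t-1)kB$. We have
\[
q(t-q)(\kappa d+t-1)\le(t-1)\,q(\kappa d+t-q)\le(t-1)\,k(\kappa d+t-k),
\]
since the two differences are $\kappa dq(q-1)$ and $(t-1)(k-q)(\kappa d-k+t-q)$. They do not both vanish, as $k\ge2$. Thus $H\gamma_0<(t-1)F$. Inequality \eqref{key} was derived without \eqref{hyp}, and $x\ge0$, so the given triple satisfies
\[
H\gamma=HAx+(t-1)Hz\ge(t-1)(kBx+Hz)\ge(t-1)F>H\gamma_0,
\]
a contradiction. The last claim follows from Theorem~\ref{main}, because $\mathbf r=\mathbf 0$ is always allowed and attains the cost $\gamma_0$.
\end{proof}

In particular, \eqref{hyp} holds if $\gamma^*\le\gamma_0$. This inequality is equivalent to $\sum_l w_lr_l\le\frac{\kappa d+t-1}{\kappa d+t-k}\sum_l r_l$, which is the assumption under which the closed forms are applied in \cite[Prop.~III.1]{APH}. For completeness, we now decide all cases that \eqref{hyp} leaves out.

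\begin{proposition}\label{sharp}
Let $H>0$. If $H\gamma^*>(t-1)F$, then the cost at the operating point is less than $\gamma^*$. If $H\gamma^*=(t-1)F$, then that cost is $\gamma^*$, and the storage is $\alpha^*$ unless $\kappa=2$ and $(t-2q+1)\gamma^*<(t-1)\alpha^*$, in which case it is smaller.
\end{proposition}

\begin{proof}
On the line $kBx+Hz=F$ the cost is $\gamma^*+(\lambda^*-H)Az/(kB)$. Since $t\ge2$, the bounds $0\le\beta,\beta'\le F/d$ hold on this line for small $z>0$.

Let $H>\lambda^*$. Such a point costs less than $\gamma^*$, and we check that it is feasible. For $\kappa=2$ take $\alpha=F$. Then \eqref{c2} is immediate for $g<k$, and it holds for $g=k$ because $h\ge H$. For $\kappa=1$ we have $q=k<t$, so $Bx+(t-k)z=F/k=\alpha$. Then \eqref{c1} follows from $h\ge g(t-g)\ge g(t-k)$.

Let $H=\lambda^*$. The feasibility and cost steps of Theorem~\ref{main} still apply, so only the storage for $\kappa=2$ is in question. A feasible triple of cost $\gamma^*$ lies on the line above, and has $z\ge0$ by \eqref{key}. For such $(x,z)$ the constraints with $g=k$ hold. The stronger constraint with $g=k-1$ has $h=(q-1)(t-q+1)$ and reads
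\[
\alpha\ge(B+k-1)x+(t-2q+1)z=\alpha^*+\Big(t-2q+1-(t-1)\frac{\alpha^*}{\gamma^*}\Big)z .
\]
If the last coefficient is nonnegative, then $\alpha\ge\alpha^*$. Otherwise take equality with a small $z>0$, so that $\alpha<\alpha^*$. The constraints with $g\le k-2$ remain valid, because they are strict at $(\alpha,x,z)=(\alpha^*,x^*,0)$.
\end{proof}

Finally, for $k=1$ the constraints \eqref{cut} are $\alpha\ge F$ and $d'\beta+(t-1)\beta'\ge F$, and both candidate triples meet them with equality. So \eqref{points} is correct if $t=1$ or $D=d'$. Otherwise it is not, since moving a little traffic from $\beta$ to $\beta'$ lowers the cost.

\section{A Direct Verification on the Information Flow Graph}

Section III is complete for the optimization problem by which \cite{APH} defines the trade-off. We now connect that problem to the graphs. Call a triple \emph{admissible} if, in every information flow graph, every cut between $\mathbf S$ and a data collector has capacity at least $F$. The cuts in part (a) below and the telescoping sum appear in \cite{KLS,SH11,SH13}, and the selection of the earliest $k$ nodes in part (b) goes back to \cite{Dim}.

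\begin{proposition}\label{flow}
(a) Every admissible triple satisfies \eqref{cut}. (b) For $\kappa=1,2$, the triple $(\alpha^*,\kappa x^*,x^*)$ is admissible. Hence Theorem~\ref{main} and Proposition~\ref{useful} remain true when \eqref{cut} is replaced by admissibility.
\end{proposition}

\begin{proof}
In both parts we mark $k$ nodes. Let $u_j$ of them belong to stage $j$, and put $m_j=\sum_{i<j}u_i$. Then
\begin{equation}\label{tel}
u_j(2m_j+u_j)=m_{j+1}^2-m_j^2 .
\end{equation}

(a) Mark $u_0=k-g$ initial nodes, and write $g=u_1+u_2+\cdots$ with $1\le u_j\le t$. At stage $j$, let $t$ unmarked nodes fail, let all $m_j$ marked nodes be among the helpers of every newcomer, and mark $u_j$ newcomers. This is possible because $k\le d\le n-t$. Connect $\mathbf{DC}$ to the marked nodes, and let the sink side consist of $\mathbf{DC}$ and all vertices of these nodes. The capacity of this cut is
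\[
(k-g)\alpha+\sum_{j\ge1}u_j\big((d'-m_j)\beta+(t-u_j)\beta'\big).
\]
By \eqref{tel}, it equals the left side of \eqref{cut} with $h=\sum_{j\ge1}u_j(t-u_j)$. Taking all parts equal to $1$ gives $h=g(t-1)$. Taking $\lfloor g/t\rfloor$ parts equal to $t$, and the remainder as one part, gives $h=h_g$.

(b) A cut of finite capacity has at least $k$ $Out$ vertices on the sink side. Mark the nodes of the earliest $k$, breaking ties within a stage arbitrarily. We share out the capacity of the cut so that a marked node of stage $j$ receives at least
\begin{equation}\label{share}
\min\{\alpha,\ (d'-m_j)\beta+(t-u_j)\beta'\}.
\end{equation}
If its storage edge is cut, the node receives that edge. Otherwise it is a newcomer whose $Coop$ vertex, and hence whose $In$ vertex, is on the sink side. Only $m_j$ earlier $Out$ vertices are on the sink side, so cut edges of total capacity at least $(d'-m_j)\beta$ enter each sink-side $In$ vertex of stage $j$. The node receives those entering its own $In$ vertex.

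It also receives at least $\beta'$ from each of the $t-u_j$ unmarked newcomers of its stage. If the $In$ vertex of such a newcomer is on the source side, the node receives the cooperation edge from that vertex. If not, it receives a fraction $1/u_j$ of the cut capacity entering that vertex. This is enough because
\begin{equation}\label{enough}
(d'-m_j)\beta\ge u_j\beta',
\end{equation}
which follows from $m_j+u_j\le k\le d'$ and $\beta\ge\beta'$. No capacity is used twice, so \eqref{share} is proved.

For $\kappa=1$, the second term in \eqref{share} is at least $Bx^*=\alpha^*$, so every marked node receives at least $F/k$. For $\kappa=2$, that term is $(2d'+t-2m_j-u_j)x^*\le\alpha^*$. By \eqref{tel}, the total is then at least $\big(k(2d'+t)-k^2\big)x^*=F$.
\end{proof}

The triple of Section~\ref{sec:ex} is admissible as well. For each of $(m_j,u_j)=(0,1),(1,1),(0,2)$ it satisfies \eqref{enough}, and \eqref{share} equals $9=F/2$. So some restriction on the prices is needed in the graph model too.

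\section{Conclusions and Future Work}

Both closed forms of \cite{APH} follow from the single family of inequalities \eqref{key}. For $k\ge2$ they hold under \eqref{hyp}, which is automatic at the ends of the optimized trade-off curve, and Proposition~\ref{sharp} decides their validity for every other fixed download pattern. Like the original theorem, our results concern the cut-set trade-off, and they do not construct exact-repair codes. It would be interesting to see whether a similar substitution gives the interior points of the curve.

\end{document}
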